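# Near-Optimal Store-Specific Assortments under Product Constraints and Fixed-Effects Logit Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A retail chain with limited supply must decide which stores receive which products. Çetin and Martínez-de-Albéniz (2025) formulate this problem and guarantee a $1/m$ share of the optimal revenue for $m$ stores. They also estimate a logit model in which utility is the sum of a product effect, a store effect, and an interaction of features. We show that this demand structure makes the problem approximable to any precision. If prices are common across stores and the features have fixed dimension and bounded norm, a deterministic algorithm earns a $1-\varepsilon$ share of the optimum, for any number of stores, any prices and supplies, and any store-specific mixture of tastes. For fixed $\varepsilon$, it runs in polynomial time if any one of four quantities is bounded: the largest preference weight, or the ratio across stores of capacities, market potentials, or baseline attractiveness. In particular, it is polynomial when there are no store capacities. In all remaining cases it is quasi-polynomial. Neither condition on the features can be dropped. With bounded features of logarithmic dimension, or unbounded features of dimension three, both the problem and its continuous relaxation are NP-hard to approximate within some constant factor.

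**Key words:** assortment planning, product allocation, mixed logit, fixed effects, approximation scheme

## 1. Introduction

Apparel chains often buy too little of a product to display it everywhere. Sending it to one store then means withholding it from another, and its value in either place depends on the substitutes displayed next to it. The assortments of the whole network therefore have to be chosen together.

Çetin and Martínez-de-Albéniz (2025) model this decision and estimate that better allocations could raise a large retailer's revenue by up to 30%. They prove that the problem is NP-complete under multinomial logit (MNL) demand. Their general guarantee is $1/m$ of the optimum for $m$ stores, and they complement it with instance-dependent rounding bounds for a continuous relaxation. In experiments, however, their heuristics are nearly optimal. This leaves open whether near-optimal allocations can be guaranteed in a large network.

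In this paper, we show that the answer depends on a structure that appears in their empirical study but not in their analysis. They estimate the utility of product $j$ in store $s$ as
$$\alpha_j+\alpha'_s+\beta P_jI_s,$$
where $P_j$ measures price positioning and $I_s$ local income. We study this specification with a fixed number of bounded features. We also allow each store to have its own distribution of customer tastes.

First, we show that some structure is necessary. Under general MNL demand, there is no polynomial-time approximation scheme (PTAS) unless P = NP, even for the continuous relaxation. The obstruction remains if we bound only the size of the features, or only their number.

Next, we give an algorithm whose running time is exponential only in the number of *chains* that cover the network. A chain is a sequence of stores in which each store can do at least as well as the next with every assortment.

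Finally, we prove our main result. With common prices and a fixed number of bounded features, the network can be split into independent problems with few chains, at an arbitrarily small loss. This yields a PTAS when preference weights are bounded above, or when capacities, market potentials, or store effects have bounded dispersion. One of these four conditions suffices. When none holds, we obtain the same accuracy in quasi-polynomial time, and we do not know whether polynomial time is possible.

To our knowledge, this is the first approximation scheme for assortment planning across an unbounded number of heterogeneous stores that share a limited supply. It is a complexity result: its constants are large, and we make no claim about practical speed.

We review related work in §2 and state the model in §3. The results are in §4, and §5 relates them to the estimated retail model. We conclude in §6. All proofs are in Appendix A.

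## 2. Literature Review

We draw on two streams of work: assortment planning, and approximation schemes for allocation problems.

### 2.1. Assortment planning

A single MNL assortment can be optimized in polynomial time, with or without a cardinality constraint (Talluri and van Ryzin 2004, Rusmevichientong et al. 2010). Under mixed MNL demand, Désir et al. (2022) give an approximation scheme for one assortment and a fixed number of customer classes. Kunnumkal and Martínez-de-Albéniz (2019) linearize the objective by fixing the total attractiveness of the assortment, an idea that we also use.

When many assortments compete for the same items, general tools lead to constant factors. Examples are welfare maximization with fractionally subadditive valuations (Feige 2009) and submodular orders (Udwani 2023). In two-sided markets, Ahmadnejadsaein and El Housni (2025) obtain a factor $1/2-\varepsilon$ and prove APX-hardness. El Housni and Hennebelle (2026) obtain a factor $1/2$ for several related models with cardinality constraints.

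The closest approximation scheme is that of Barré et al. (2023), who require each product to be shown a minimum number of times. Their randomized PTAS assumes that all customers follow the same MNL model, face the same cardinality limit, and see products of equal price. We have upper limits on exposure, arbitrary product prices, and stores that differ in traffic, attractiveness, capacity, and tastes.

### 2.2. Allocation problems

The multiple knapsack problem has a PTAS, while simple variants with bin-dependent profits are APX-hard (Chekuri and Khanna 2005). In our problem, the profit of an item depends both on the bin and on the other items in it.

Several of our tools come from this literature. The grouping of stores along a chain adapts the leveling of bins by Fairstein et al. (2020), which builds on Fernandez de la Vega and Lueker (1981). Our rounding is a variant of that of Shmoys and Tardos (1993). Our decompositions use the shifting technique of Hochbaum and Maass (1985) and Baker (1994). One of them solves well-separated weight ranges independently and merges them from the top, as Gupta and Peng (2013) do for matchings. Our contribution is to identify the structure of logit networks that lets these tools work, in particular the staircase described in §4.3.

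## 3. Problem Formulation

Let $J=\{1,\dots,n\}$ be the products and $S=\{1,\dots,m\}$ the stores. Product $j$ can be sent to $q_j\ge1$ stores. Store $s$ can carry $k_s\in\{1,\dots,n\}$ products, so $k_s=n$ means that it has no capacity constraint. Following Çetin and Martínez-de-Albéniz (2025), we choose assortments $A_s\subseteq J$ to solve
$$
\begin{aligned}
\mathrm{OPT}=\max\quad&\sum_{s\in S}f_s(A_s)\\
\text{s.t.}\quad&|\{s:j\in A_s\}|\le q_j,\quad\forall j\in J,\\
&|A_s|\le k_s,\quad\forall s\in S.
\end{aligned}\tag{1}
$$
Store $s$ has market potential $\omega_s>0$ and a finite list of customer classes $c$ with probabilities $\gamma_{sc}$. Its revenue is
$$
f_s(A)=\omega_s\sum_c\gamma_{sc}\frac{\sum_{j\in A}r_{js}v^c_{js}}{1+\sum_{j\in A}v^c_{js}},\tag{2}
$$
where $r_{js}\ge0$ are prices and $v^c_{js}\ge0$ are preference weights. MNL demand is the case of one class per store. The *continuous relaxation* uses variables $x_{js}\in[0,1]$ under the same constraints, and replaces each weight by $v^c_{js}x_{js}$.

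We say that demand has **fixed effects with parameters $(d,B)$** if
$$
r_{js}=r_j>0,\qquad v^c_{js}=a_jb_s\exp\langle P_j,I_{sc}\rangle,\tag{3}
$$
where $P_j,I_{sc}\in\mathbb R^d$ satisfy $\|P_j\|_2\le1$ and $\|I_{sc}\|_2\le B$. Here $a_j=e^{\alpha_j}$ and $b_s=e^{\alpha'_s}$ are the baseline attractiveness of the product and of the store, $P_j$ lists product features, and $I_{sc}$ lists the tastes of a class.

No bound is imposed on $a_j$, $b_s$, $r_j$, $\omega_s$, or the number of classes. A store-wide price multiplier can be absorbed into $\omega_s$. The input consists of rational numbers in binary, including $a_j$, $b_s$, and the feature vectors. We write $\mathrm{poly}$ for a polynomial in the input length.

## 4. Analytical Results

### 4.1. Tractability

We begin with the limits on what an algorithm can achieve.

**Theorem 1. (Limits of approximation).** *There are constants $\eta_0>0$ and $B_0$ with the following property. Consider MNL instances of the form (3) with $q_j=\omega_s=1$, no store capacities, two prices, and all preference weights at most one. It is NP-hard to approximate either (1) or its continuous relaxation within a factor $1-\eta_0$, in each of the following cases:*

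*(a) $B=B_0$ and $d=O(\log m)$;*

*(b) $d=3$ and $B$ is unrestricted.*

*Moreover, unless P = NP, problem (1) has no fully polynomial-time approximation scheme, even with identical stores and equal prices.*

In the main reduction, each store can either sell popular, cheap products or compete with its neighbors for expensive, niche ones. Cannibalization prevents it from profiting from both, even when allocations are fractional. The relaxation is therefore a valid upper bound, but in the worst case it is itself hard to approximate.

### 4.2. A Solution Approach Based on Chains of Stores

Store $s$ **dominates** store $s'$ if $k_s\ge k_{s'}$ and $f_s(A)\ge f_{s'}(A)$ for every $A\subseteq J$. A **chain** is a list of stores in which each dominates the next.

In this subsection we do not assume (3). We only require demand to be a **$(K,H)$-mixture**: each product has a type $\theta(j)\in\{1,\dots,K\}$, and
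$$
v^c_{js}=w_{js}\,h^s_{\theta(j),c},\qquad 1/H\le h^s_{\theta c}\le H.\tag{4}
$$
The numbers $w_{js}\ge0$ and the prices $r_{js}$ are arbitrary. Every MNL instance is a $(1,1)$-mixture.

**Theorem 2. (Networks with few chains).** *Fix $K$, $H$, and $\varepsilon>0$. Given a $(K,H)$-mixture and a partition of the stores into $W$ chains, a deterministic algorithm finds a feasible allocation with revenue at least $(1-\varepsilon)\mathrm{OPT}$ in time $2^{O(W)}\,\mathrm{poly}$.*

The proof describes an assortment by one of constantly many *templates*. Once each store has a template, the problem becomes a linear program that can be rounded almost without loss. We enumerate templates only for the first few stores of each chain. The linear program chooses them for all the others.

This already covers retailers that assign stores to a few segments with unrelated demand.

**Corollary 1 (Store segments).** *Suppose that there is a fixed number of segments, and that stores in one segment share the same MNL weights and prices. Then (1) has a PTAS, for arbitrary market potentials, capacities, and supplies.*

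### 4.3. Results under Fixed-Effects Demand

Let the subscripts $\max$ and $\min$ denote extreme values in the instance, and define
$$
\kappa=1+\ln\frac{k_{\max}}{k_{\min}},\qquad
\lambda=1+\ln\min\Big\{1+v_{\max},\ \frac{b_{\max}}{b_{\min}},\ \frac{\omega_{\max}}{\omega_{\min}},\ mn\Big\}.
$$

**Theorem 3. (Approximation scheme).** *Fix $d$, $B$, and $\varepsilon>0$. Under fixed-effects demand (3), a deterministic algorithm finds a feasible allocation with revenue at least $(1-\varepsilon)\mathrm{OPT}$ in time $2^{O(\kappa\lambda)}\,\mathrm{poly}$.*

We always have $\kappa\le1+\ln n$ and $\lambda\le1+\ln(mn)$. The running time is therefore polynomial as soon as one of the two is bounded.

**Corollary 2 (Polynomial time).** *Under (3) with fixed $d$ and $B$, problem (1) has a PTAS on every family of instances in which one of*
$$v_{\max},\qquad b_{\max}/b_{\min},\qquad\omega_{\max}/\omega_{\min},\qquad k_{\max}/k_{\min}$$
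*is bounded by a constant. This includes all instances without store capacities. With no such bound, the same accuracy is reached in time $(mn)^{O(1+\log n)}\,\mathrm{poly}$.*

We outline the three ideas behind Theorem 3.

**Stores as points in a plane.** Put $\mu_s=\omega_sb_s$ and $p_j=r_ja_j$. Without the interaction term,
$$
f_s(A)=\frac{\sum_{j\in A}p_j}{1/\mu_s+\big(\sum_{j\in A}a_j\big)/\omega_s}.
$$
Revenue increases in both $\mu_s$ and $\omega_s$. Stores with equal tastes and capacities thus form a chain whenever they lie on a horizontal or vertical line of the $(\mu,\omega)$-plane. A network may still need $m$ chains, so it has to be decomposed.

**Bands.** Suppose that preference weights are bounded, or that the $b_s$ are comparable. After assortments are trimmed, the revenue that a product earns in store $s$ is then proportional to $\mu_s$, up to a constant factor. We split the stores into well-separated bands of $\mu$, and let every band plan as if it owned the entire supply. Conflicts are settled in favor of the higher band, at a small loss.

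**A staircase.** In general, product $j$ alone earns about $\min\{\mu_sp_j,\omega_sr_j\}$ in store $s$. We place the product at the point $(1/p_j,1/r_j)$ of the same plane. On a coarse logarithmic grid, all products and stores that matter lie on one monotone staircase, and they interact only along its straight segments. Cutting the staircase after every few turns leaves independent problems, each covered by few lines.

## 5. Application

In the fashion retail case of Çetin and Martínez-de-Albéniz (2025), $P_j$ and $I_s$ are percentiles in $[0,1]$, and the estimated interaction coefficient for T-shirts is $0.253$. The weights therefore have the form (3) with $d=1$ and $B=0.253$. Footfall varies across their stores by a factor of about twelve. Corollary 2 gives a PTAS for networks of any size that have this demand specification and this dispersion of footfall.

They also report that prices are nearly the same in all stores. If $r_j\le r_{js}\le(1+\rho)r_j$, then running our algorithm with the prices $r_j$ earns at least $(1-\varepsilon)\mathrm{OPT}/(1+\rho)$.

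The guarantee also covers a richer model. Each store's average income can be replaced by the distribution of income percentiles among its customers, with one class per level. This changes neither $d$ nor $B$.

## 6. Conclusion

Under unrestricted MNL demand, allocating scarce products across stores is hard to approximate beyond some constant. With common prices, product and store effects, and a fixed number of bounded features, it can be approximated to any precision. The running time is polynomial under any one of the four conditions of Corollary 2, and quasi-polynomial otherwise. The structure used to estimate demand is thus also what makes the network problem approximable.

Two questions remain open. One is whether the quasi-polynomial case admits a PTAS. The other is the complexity of unbounded interactions in dimensions one and two.

## References

Ahmadnejadsaein, M., and O. El Housni. 2025. Adaptive two-sided assortment optimization: Revenue maximization. arXiv:2507.04156.

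Baker, B. S. 1994. Approximation algorithms for NP-complete problems on planar graphs. *Journal of the ACM* 41 (1): 153–180.

Barré, T., O. El Housni, M. Ibn Brahim, A. Lodi, and D. Segev. 2023. Assortment optimization with visibility constraints. arXiv:2307.13656.

Berman, P., and M. Karpinski. 1999. On some tighter inapproximability results. In *Proceedings of ICALP*, 200–209.

Çetin, M., and V. Martínez-de-Albéniz. 2025. Store-specific assortments in the presence of product constraints. Working paper.

Chekuri, C., and S. Khanna. 2005. A polynomial time approximation scheme for the multiple knapsack problem. *SIAM Journal on Computing* 35 (3): 713–728.

Désir, A., V. Goyal, and J. Zhang. 2022. Capacitated assortment optimization: Hardness and approximation. *Operations Research* 70 (2): 893–904.

El Housni, O., and U. Hennebelle. 2026. A unified framework for assortment optimization and matching under MNL choice. arXiv:2610.35389.

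Fairstein, Y., A. Kulik, J. Naor, D. Raz, and H. Shachnai. 2020. An almost optimal approximation algorithm for monotone submodular multiple knapsack. arXiv:2004.12224.

Feige, U. 2009. On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing* 39 (1): 122–142.

Fernandez de la Vega, W., and G. S. Lueker. 1981. Bin packing can be solved within $1+\varepsilon$ in linear time. *Combinatorica* 1 (4): 349–355.

Garey, M. R., and D. S. Johnson. 1979. *Computers and Intractability*. Freeman.

Gupta, M., and R. Peng. 2013. Fully dynamic $(1+\epsilon)$-approximate matchings. In *Proceedings of FOCS*, 548–557.

Hochbaum, D. S., and W. Maass. 1985. Approximation schemes for covering and packing problems in image processing and VLSI. *Journal of the ACM* 32 (1): 130–136.

Kunnumkal, S., and V. Martínez-de-Albéniz. 2019. Tractable approximations for assortment planning with product costs. *Operations Research* 67 (2): 436–452.

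Rusmevichientong, P., Z.-J. M. Shen, and D. B. Shmoys. 2010. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research* 58 (6): 1666–1680.

Schrijver, A. 2003. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer.

Shmoys, D. B., and É. Tardos. 1993. An approximation algorithm for the generalized assignment problem. *Mathematical Programming* 62: 461–474.

Talluri, K., and G. van Ryzin. 2004. Revenue management under a general discrete choice model of consumer behavior. *Management Science* 50 (1): 15–33.

Udwani, R. 2023. Submodular order functions and assortment optimization. In *Proceedings of ICML*.

## A. Appendix: Proofs

The **contribution** of $j\in A$ in store $s$ is the part of (2) that comes from sales of $j$. We repeatedly use the fact that removing products never lowers the contribution of a product that remains.

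### A.1. Proof of Theorem 1

There is a constant $\eta\in(0,1]$ such that it is NP-hard to estimate the independence number $\mathrm{ind}(G)$ within $\eta m$ on graphs with $m$ vertices and maximum degree three (Berman and Karpinski 1999). Take such a graph, with edge set $\mathcal E$, and put $\Phi=|\mathcal E|+\mathrm{ind}(G)\le5m/2$.

**Step 1: An ideal instance.** Let $N$ be a large integer constant. Create one store per vertex, and two kinds of products:

- For each edge, create one product with price $N$ and nominal weight $w_j=1/N$. Its *homes* are the two endpoints.
- For each vertex, create $N$ products with price $1$ and nominal weight $w_j=1$. Their only home is that vertex.

In the ideal instance, a product has its nominal weight at its homes and weight zero elsewhere.

Consider a fractional allocation. Let $t_s$ and $u_s$ be the total amounts of edge products and vertex products that are placed in $s$ and have $s$ as a home. Store $s$ earns
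$$\frac{t_s+u_s}{1+t_s/N+u_s}\le\max\{1,t_s\}.$$
The function $\sum_s\max\{1,t_s\}$ is convex and nondecreasing in the allocation. It is therefore maximized when each edge product goes entirely to one endpoint. At such a point it equals $|\mathcal E|+|\{s:t_s=0\}|$, and the stores with $t_s=0$ form an independent set. Hence the fractional optimum is at most $\Phi$.

Conversely, take a maximum independent set. Give its stores their vertex products, and give each edge product to an endpoint outside the set. Since $t_s\le3$, this integer allocation earns at least $\Phi N/(N+3)$.

**Step 2: Perturbed weights.** Put $\rho=1/N^2$, and suppose that
$$
(1-\rho)w_j\le v_{js}\le w_j\ \text{ at the homes of }j,\qquad v_{js}\le\rho w_j\ \text{ elsewhere}.\tag{5}
$$
Since $r_jw_j=q_j=1$, placements away from home contribute at most $\rho n\le\rho(N+2)m$ in total. An allocation that uses only homes earns between $1-\rho$ and $1/(1-\rho)$ times its ideal revenue. Both the integer and the fractional optimum thus lie between
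$$(1-\rho)\frac{N}{N+3}\,\Phi\qquad\text{and}\qquad\frac{\Phi}{1-\rho}+\rho(N+2)m.$$
Fix $N$ so that both bounds are within $\eta m/2$ of $\Phi$. Both optima are then at most $3m$. With $\eta_0=\eta/10$, a $(1-\eta_0)$-approximate solution has value within $0.8\eta m$ of $\Phi$. Evaluating it numerically estimates $\mathrm{ind}(G)$ within $\eta m$. It remains to realize (5) in the form (3).

**Step 3: Case (a).** Choose an integer $\beta$ with $e^{1-\beta}\le\rho$, and put $\sigma=\rho/(4\beta)$. Let $d$ be the smallest perfect square with $2m\,e^{-\sigma^2d/2}<1$, so that $d=O(\log m)$.

Greedily select unit vectors $y_1,\dots,y_m\in\{\pm d^{-1/2}\}^d$ with $|\langle y_s,y_{s'}\rangle|\le\sigma$ for $s\ne s'$. By Hoeffding's inequality, each selected vector excludes at most a $2e^{-\sigma^2d/2}$ fraction of the $2^d$ candidates. The selection therefore succeeds, in polynomial time.

Set $I_s=2\beta y_s$, and let $P_j$ be half the sum of $y_s$ over the homes of $j$. Then $\|P_j\|_2\le1$. The product $\langle P_j,I_s\rangle$ lies in $[\beta(1-\sigma),\beta(1+\sigma)]$ at a home, and is at most $2\beta\sigma$ elsewhere. Take $b_s=1$, and a rational $a_j$ between $1-\rho/2$ and $1$ times $w_je^{-\beta(1+\sigma)}$. This gives (5) with $B_0=2\beta$.

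**Step 4: Case (b).** We use the classical moment-curve embedding. Number the stores $1,\dots,m$. For a product with homes $s_1,s_2$, which may coincide, let $\varphi_j(s)=(s-s_1)^2(s-s_2)^2$. This is zero at the homes and at least one at other stores. Expanding,
$$-\beta\varphi_j(s)=-\beta s_1^2s_2^2-\beta s^4+\langle P_j,I_s\rangle,\qquad I_s=R\,(s,s^2,s^3),$$
where $R$ is a common integer, large enough that all $\|P_j\|_2\le1$. Let $a_j$ and $b_s$ be rational lower approximations of $w_je^{-\beta s_1^2s_2^2}$ and $e^{-\beta s^4}$, each within a factor $1-\rho/2$. They have polynomial encoding length, and (5) holds.

**Step 5: No fully polynomial scheme.** Like Barré et al. (2023), we use 3-Partition. It is NP-hard to decide whether positive integers $c_1,\dots,c_{3m}$ with sum $mC$ can be split into $m$ parts of sum $C$, even when $C$ is polynomially bounded (Garey and Johnson 1979).

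Take $m$ identical stores with $\omega_s=1$ and no capacities, unit prices and supplies, and weights $c_j/C$. A store with total weight $z$ earns
$$\frac z{1+z}=\frac12+\frac{z-1}4-\frac{(z-1)^2}{4(1+z)}.$$
If the partition exists, the optimum is $m/2$. Otherwise every allocation has a store with $|z-1|\ge1/C$, and the optimum is at most $m/2-1/(4C^2(1+m))$. A fully polynomial scheme would distinguish these cases. $\square$

### A.2. Proof of Theorem 2

From here on, we assume that $E=1/\varepsilon$ is an integer with $E\ge10$. It suffices to prove guarantees of the form $1-O(\varepsilon)$ with an absolute constant, and then to rescale $\varepsilon$.

Let $w_s(A)=\sum_{j\in A}w_{js}$. Let $z_s(A)\in\mathbb R^K_+$ split this sum by product type. The contribution of $j\in A$ is $\omega_sr_{js}w_{js}\,g_{s,\theta(j)}(z_s(A))$, where
$$g_{s\theta}(z)=\sum_c\gamma_{sc}\frac{h^s_{\theta c}}{1+\sum_{\theta'}h^s_{\theta'c}z_{\theta'}}.$$
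This function is nonincreasing in $z$, and (4) gives
$$
\frac1{H^2(1+w_s(A))}\le g_{s\theta}(z_s(A))\le\frac{H^2}{1+w_s(A)}.\tag{6}
$$

**Step 1: Trimming.** Put $M=H/\varepsilon$ and $\bar w=H^4(1+M)/\varepsilon$. Call an assortment $A$ **regular** for $s$ if $|A|=1$ or $w_s(A)\le\bar w$.

**Lemma 1.** *Every assortment $A$ has a regular subset $A'$ with $f_s(A')\ge(1-2\varepsilon)f_s(A)$, and it can be found in polynomial time.*

*Proof.* Assume $w_s(A)>\bar w$, and sort $A$ by decreasing price. Let $j^*$ be the first product at which the cumulative weight reaches $M$, and let $A_1$ contain the products before it. Then $w_s(A_1)<M$, so $A_1$ is regular.

By (6), the products of $A_1$ contribute to $f_s(A)$ at most
$$\frac{H^4(1+M)}{1+\bar w}\,f_s(A_1)\le\varepsilon f_s(A_1).$$
The other products have price at most $r_{j^*s}$, so together they contribute at most $\omega_sr_{j^*s}$.

Let $A_2=\{j^*\}$ if $w_{j^*s}\ge M$, and $A_2=A_1\cup\{j^*\}$ otherwise. This set is regular, since $2M\le\bar w$. All its prices are at least $r_{j^*s}$. Every class gives it total weight at least $M/H=1/\varepsilon$, and so buys with probability at least $1/(1+\varepsilon)$. Hence
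$$f_s(A)\le\varepsilon f_s(A_1)+(1+\varepsilon)f_s(A_2),$$
and the better of $A_1$ and $A_2$ proves the claim. $\square$

**Step 2: Templates.** Put $\delta=\varepsilon/(2HK)$. Product $j$ is *small* for $s$ if $w_{js}\le\delta$. It has *size* $i\ge1$ if $\delta(1+\varepsilon)^{i-1}<w_{js}\le\delta(1+\varepsilon)^i$. Let $i_0$ be the size of the weight $\bar w$.

A *load template* $T$ specifies, for each type $\theta$:

- a budget $\ell_\theta\in\{0,\delta,\dots,\lceil\bar w/\delta\rceil\delta\}$ for small products;
- a count $\nu_{\theta i}\in\{0,\dots,\lfloor\bar w/\delta\rfloor\}$ for each size $i\le i_0$.

We set $\nu_{\theta i}=0$ for $i>i_0$. Let $Q_{sT}$ be the set of $x\in[0,1]^n$ such that, for all $\theta$ and $i$,
$$
\sum_jx_j\le k_s,\qquad
\sum_{j\text{ of type }\theta,\text{ size }i}x_j\le\nu_{\theta i},\qquad
\sum_{j\text{ of type }\theta,\text{ small}}w_{js}x_j\le\ell_\theta.
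$$
Define a load vector $z^T$ and a profit vector $u_{sT}$ by
$$z^T_\theta=\ell_\theta+\delta+\sum_i\nu_{\theta i}\,\delta(1+\varepsilon)^i,\qquad
u_{sT,j}=\omega_sr_{js}w_{js}\,g_{s,\theta(j)}(z^T).$$
There is also one *singleton template*, with $Q_{sT}=\{x\ge0:\sum_jx_j\le1\}$ and $u_{sT,j}=f_s(\{j\})$. The total number $\tau$ of templates depends only on $K$, $H$, and $\varepsilon$.

**Lemma 2.** *If $A$ is regular for $s$ and $|A|\le k_s$, then some template $T$ satisfies $\mathbf 1_A\in Q_{sT}$ and $u_{sT}\cdot\mathbf 1_A\ge f_s(A)/(1+\varepsilon)$.*

*Proof.* If $|A|=1$, use the singleton template. Otherwise, use the exact counts of $A$, and round its small weight of each type up to a multiple of $\delta$. With $z=z_s(A)$, we get $z^T_\theta\le(1+\varepsilon)z_\theta+2\delta$. Since $2\delta HK=\varepsilon$,
$$1+\sum_\theta h^s_{\theta c}z^T_\theta\le(1+\varepsilon)\Big(1+\sum_\theta h^s_{\theta c}z_\theta\Big)$$
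for every class $c$. The claim follows. $\square$

**Lemma 3.** *Suppose that each store $s$ in some collection has a template $T_s$ and a vector $x_s\in Q_{sT_s}$, with $\sum_sx_{js}\le q_j$ for all $j$. Then a feasible allocation to these stores with revenue at least $\sum_su_{sT_s}\cdot x_s$ can be found in polynomial time.*

*Proof.* We write a linear program in variables $x'$, with objective $\sum_su_{sT_s}\cdot x'_s$. It has the product constraints and the constraints of each $Q_{sT_s}$, except that the budgets for small products are replaced as follows.

For a store with a load template and a type $\theta$, list the small products of that type as $j_1,j_2,\dots$ by decreasing weight. Let $X_i$ and $X'_i$ be the sums of $x_{js}$ and $x'_{js}$ over the first $i$ of them. Require $X'_i\le\lceil X_i\rceil$ for every $i$.

Each constraint now bounds a sum of variables by an integer. The sets in the store constraints form a laminar family, and those in the product constraints form another. The incidence matrix of the union of two laminar families is totally unimodular (Schrijver 2003, Chapter 41). Since $x$ is feasible, an optimal vertex $x'$ is integral and has at least the profit of $x$.

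Summation by parts, with weight zero after the end of the list, gives
$$\sum_iw_{j_is}\,(x'_{j_is}-x_{j_is})=\sum_i(w_{j_is}-w_{j_{i+1}s})(X'_i-X_i)\le\delta.$$
The selected small products of type $\theta$ therefore weigh at most $\ell_\theta+\delta$. So the selected assortment $A_s$ has $z_s(A_s)\le z^{T_s}$, and each of its products contributes at least its profit coefficient. For a singleton template, profit equals revenue. $\square$

**Step 3: Grouping along chains.** Put $D=E\tau$. In each chain, call the first $ED$ stores *leading*; in a shorter chain, all stores are leading. Split the other stores into consecutive *blocks* of $D$, and delete a final incomplete block. Replace every store of a block by a copy of the block's last store.

By dominance, an allocation for this modified network is feasible in the original one and earns at least as much there. We claim that the modified optimum satisfies $\mathrm{OPT}'\ge(1-\varepsilon)\mathrm{OPT}$.

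Take an optimal allocation and a chain with more than $ED$ stores. Divide its leading stores into $E$ consecutive groups of $D$, and discard the assortments of the group with the least revenue. This loses at most an $\varepsilon$ share of the chain's revenue. Move the assortment in each later position $i$ to position $i-D$. That position still exists, because fewer than $D$ stores were deleted. The store now in that position is an original store, or a copy of one, from a position before $i$. It thus dominates the original store $i$, which proves the claim.

**Step 4: The algorithm.** Enumerate the at most $\tau^{EDW}$ assignments of templates $T_s$ to leading stores. For each, solve the following linear program, in which $G$ ranges over blocks and stands for the block's common store:
$$
\begin{aligned}
\max\quad&\sum_{s\text{ leading}}u_{sT_s}\cdot x_s+\sum_{G,T}u_{GT}\cdot x_{GT}\\
\text{s.t.}\quad&x_s\in Q_{sT_s},\qquad x_{GT}\in y_{GT}\,Q_{GT},\\
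&y_{GT}\ge0,\qquad\sum_Ty_{GT}\le D,\\
&\sum_{s\text{ leading}}x_s+\sum_{G,T}x_{GT}\le q.
\end{aligned}
$$
Apply Lemmas 1 and 2 to an optimal allocation of the modified network. Let $y_{GT}$ count the stores of $G$ that use $T$, and let $x_{GT}$ sum their incidence vectors. This shows that some assignment has value at least $(1-2\varepsilon)\mathrm{OPT}'/(1+\varepsilon)$.

Take the best solution found. For each $y_{GT}>0$, create $\lceil y_{GT}\rceil$ copies of the block's store, each with template $T$ and vector $x_{GT}/\lceil y_{GT}\rceil\in Q_{GT}$. Apply Lemma 3 to these copies and the leading stores together.

A block has at most $D+\tau=(1+\varepsilon)D$ copies. Keeping at most $D$ of them, those with the highest revenue, retains at least a $1/(1+\varepsilon)$ share of its revenue. The result is feasible and earns at least
$$\frac{(1-\varepsilon)(1-2\varepsilon)}{(1+\varepsilon)^2}\,\mathrm{OPT}\ge(1-5\varepsilon)\mathrm{OPT}.\qquad\square$$

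### A.3. Proof of Corollary 1

Within a segment, $f_s=\omega_sR$ for a common function $R$. Let $R^*=\max_jR(\{j\})$, and let $\bar\omega$ be the segment's largest market potential. Then $R(A)\le nR^*$ for all $A$, and $\mathrm{OPT}\ge\bar\omega R^*$. Deleting, in every segment, the stores with $\omega_s<\varepsilon\bar\omega/(mn)$ therefore costs at most $\varepsilon\,\mathrm{OPT}$ in total.

Round the remaining potentials down to powers of $1+\varepsilon$. Stores with the same segment and rounded potential form a chain when sorted by decreasing capacity. There are $O(1+\log(mn))$ chains, so Theorem 2 takes polynomial time. $\square$

### A.4. Proof of Theorem 3

Constants in running times may depend on $d$, $B$, and $\varepsilon$.

**Step 1: Finitely many tastes.** Round the coordinates of every $P_j$ and $I_{sc}$ toward zero, on a rational grid of mesh at most $\varepsilon/(2\sqrt d\,(1+B))$. Inner products change by at most $\varepsilon/2$. There remain a constant number $K$ of feature vectors, which we take as product types, and a set $\mathcal C$ of taste vectors of constant size.

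For each type and taste, approximate the exponential of their inner product by a rational $h_{\theta c}$, within a factor $e^{\varepsilon/2}$. Each weight changes by a factor of at most $e^\varepsilon$, and each $f_s(A)$ by a factor of at most $e^{2\varepsilon}$. Demand is now a $(K,H)$-mixture with $H=\lceil e^{B+1}\rceil$ and $w_{js}=a_jb_s$.

Next, round each store's distribution on $\mathcal C$ to a distribution whose entries are multiples of $\varepsilon/(|\mathcal C|H^4)$, changing no entry by more than that amount. For any assortment, the revenues from two classes differ by a factor of at most $H^4$. This rounding thus changes $f_s(A)$ by at most $\varepsilon f_s(A)$.

Call the rounded distribution the store's *profile*. There are constantly many profiles. It suffices to solve this discretized instance, and $f_s$ and $\mathrm{OPT}$ refer to it from now on. With $\mu_s=\omega_sb_s$ and $p_j=r_ja_j$,
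$$
f_s(A)=\sum_{c\in\mathcal C}\gamma_{sc}\,\frac{\sum_{j\in A}p_jh_{\theta(j),c}}{1/\mu_s+\big(\sum_{j\in A}a_jh_{\theta(j),c}\big)/\omega_s}.\tag{7}
$$
For a fixed profile, this is nondecreasing and homogeneous of degree one in $(\mu_s,\omega_s)$.

**Step 2: Stores near few lines.** A *cover* of a set of stores is a list of intervals of positive numbers, each labeled $\mu$ or $\omega$. Every store must have $\mu_s$ in a $\mu$-interval or $\omega_s$ in an $\omega$-interval. The *length* of the cover is the sum of $1+\ln(\sup U/\inf U)$ over its intervals $U$.

**Lemma 4.** *Consider the problem on any subsets of the stores and products. Given a cover of length $\Lambda$ for these stores, it can be solved within a factor $1-O(\varepsilon)$ in time $2^{O(\kappa\Lambda)}\,\mathrm{poly}$.*

*Proof.* Round $\mu_s$ and $\omega_s$ down to powers of $1+\varepsilon$, and redefine $b_s$ as their ratio. By (7), revenues do not increase, and they fall by a factor of at most $1+\varepsilon$.

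Replace $k_s$ by $\lceil(1+\varepsilon)^i\rceil$, where $i$ is the largest integer with $(1+\varepsilon)^i\le k_s$. The new capacity lies between $k_s/(1+\varepsilon)$ and $k_s$. Keeping the products with the largest contributions shows that this costs at most another factor $1+\varepsilon$. There are $O(\kappa)$ rounded capacities.

Group the stores covered by $\mu$-intervals by profile, rounded capacity, and rounded $\mu$. By (7), each group is a chain when sorted by decreasing $\omega$. Group the other stores in the same way, with the roles of $\mu$ and $\omega$ exchanged. This gives $O(\kappa\Lambda)$ chains, and Theorem 2 applies. $\square$

The single interval $[\omega_{\min},\omega_{\max}]$ is a cover. This proves the theorem when $\omega_{\max}/\omega_{\min}$ attains the minimum in $\lambda$. Steps 3 and 4 treat the other three terms.

**Step 3: Bands.** Define
$$\Delta=\frac{1+a_{\max}b_{\max}}{1+a_{\max}b_{\min}},\qquad
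\Gamma=\frac{H^4(1+\bar w)\Delta}{\varepsilon},\qquad
\hat p_j=\frac{p_j}{1+a_jb_{\min}}.$$
Since $a_{\max}b_{\max}\le e^Bv_{\max}$, we have
$$\Delta\le\min\{e^B(1+v_{\max}),\ b_{\max}/b_{\min}\}.\tag{8}$$
If $A$ is regular for $s$ and contains $j$, then
$$1+a_jb_{\min}\le1+w_s(A)\le(1+\bar w)(1+a_jb_s)\le(1+\bar w)\Delta(1+a_jb_{\min}).$$
By (6), the contribution of $j$ therefore lies between $\mu_s\hat p_j/(H^2(1+\bar w)\Delta)$ and $H^2\mu_s\hat p_j$. This gives the following comparison.

> (∗) Suppose that stores $s$ and $s'$ carry $j$ in regular assortments, and that $\mu_s\ge\Gamma\mu_{s'}$. Then the contribution of $j$ in $s'$ is at most $\varepsilon$ times its contribution in $s$.

Give store $s$ the level $\lfloor\log_\Gamma\mu_s\rfloor$. Try each offset $t\in\{0,\dots,E-1\}$, and delete the stores whose level is congruent to $t$ modulo $E$. For some offset, the deleted stores earn at most $\varepsilon\,\mathrm{OPT}$ in an optimal allocation. The remaining stores form *bands* of $E-1$ consecutive levels. Values of $\mu$ in different bands differ by a factor of at least $\Gamma$.

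Each band has a cover of length at most $1+E\ln\Gamma$. Solve each band by Lemma 4, giving it the full supply $q$, and make its assortments regular by Lemma 1. An optimal allocation restricts to a feasible solution for each band. For a good offset, the revenues of the bands therefore sum to some $R\ge(1-O(\varepsilon))\mathrm{OPT}$.

We now restore the product constraints. List the stores that carry $j$ as $s_1,s_2,\dots$ by decreasing $\mu$, and remove $j$ from all but the first $q_j$. Each band occupies at most $q_j$ consecutive places in this list, so $s_i$ and $s_{i+q_j}$ belong to different bands. Measure all contributions before any removal. By (∗), the contribution of $j$ in $s_{i+q_j}$ is at most $\varepsilon$ times its contribution in $s_i$. Summing over $i$ and $j$, the removed contributions total at most $\varepsilon R$.

The resulting allocation is feasible and earns at least $(1-\varepsilon)R$. The running time is $2^{O(\kappa(1+\ln\Delta))}\,\mathrm{poly}$. By (8), this covers the first two terms in $\lambda$.

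**Step 4: The staircase.** It remains to achieve time $2^{O(\kappa(1+\ln(mn)))}\,\mathrm{poly}$ on every instance.

*Significant pairs.* Let $e_{js}=\min\{\mu_sp_j,\omega_sr_j\}=\omega_sr_j\min\{w_{js},1\}$. By (6), product $j$ contributes at most $H^2e_{js}$ to any assortment of $s$, and $f_s(\{j\})\ge e_{js}/(2H^2)$. Scale all prices so that $\max_{j,s}e_{js}=1$. Then $\mathrm{OPT}\ge1/(2H^2)$.

Put $L=2H^4mn/\varepsilon$, and call the pair $(j,s)$ *significant* if $e_{js}\ge1/L$. Removing all other pairs from an optimal allocation loses at most $mnH^2/L\le\varepsilon\,\mathrm{OPT}$. Let $A^*$ be the allocation that remains.

*The grid.* Place stores and products in the plane at
$$(\xi_s,\zeta_s)=(\log_L\mu_s,\ \log_L\omega_s),\qquad(\xi_j,\zeta_j)=(-\log_Lp_j,\ -\log_Lr_j).$$
Then $\log_Le_{js}=\min\{\xi_s-\xi_j,\ \zeta_s-\zeta_j\}$. This is at most $0$ for every pair, and at least $-1$ for significant pairs.

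For an offset $t\in\{0,\dots,E-1\}$, assign the point $(\xi,\zeta)$ to the cell
$$\big(\lfloor(\xi-t)/E\rfloor,\ \lfloor(\zeta-t)/E\rfloor\big)\in\mathbb Z^2.$$
Write $C_s$ and $C_j$ for the cells of store $s$ and product $j$. Delete store $s$ if $\lfloor\xi_s\rfloor$ or $\lfloor\zeta_s\rfloor$ is congruent to $t-1$ modulo $E$. A store is deleted for at most two offsets, so some offset costs $A^*$ at most $2\varepsilon\,\mathrm{OPT}$.

For every surviving store $s$, two properties hold:

1. For no product $j$ is $C_s$ strictly larger than $C_j$ in both coordinates. Otherwise we would have $e_{js}>1$.
2. If $(j,s)$ is significant, then $C_j\le C_s$ in both coordinates. Indeed, $(\xi_j,\zeta_j)\le(\xi_s+1,\zeta_s+1)$, and the latter point lies in $C_s$ because $s$ survived.

*The path.* Let $\mathcal D\subseteq\mathbb Z^2$ contain the cells that are at most $C_s$, in both coordinates, for some surviving store $s$. Call $C\in\mathcal D$ a *boundary cell* if $C+(1,1)\notin\mathcal D$.

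Each diagonal $\{(X,Y):Y-X=i\}$ contains exactly one boundary cell. If that cell is $(X,Y)$, the boundary cell of the next diagonal is $(X,Y+1)$ when this belongs to $\mathcal D$, and $(X-1,Y)$ otherwise. The boundary is therefore a path that moves only up and left. Its turns lie in the bounding box of the store cells. Cell coordinates are polynomially bounded, so the turns can be listed in polynomial time.

Let $(j,s)$ be significant, with $s$ surviving. By property 2, both $C_j$ and $C_s$ lie in $\mathcal D$. By property 1, $C_j+(1,1)\notin\mathcal D$, and hence also $C_s+(1,1)\notin\mathcal D$. Both cells are thus on the path. The two properties also imply that they share a coordinate. As the path is monotone, they lie on a common straight segment.

*Cutting the path.* Number the maximal straight segments in order. Give each store or product on the path the number $\iota$ of the first segment that contains its cell, and discard those off the path. A cell belongs to one segment or to two consecutive ones. Every surviving significant pair therefore has $|\iota_j-\iota_s|\le1$.

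For a second offset $t'\in\{0,\dots,E-1\}$, divide stores and products into *pieces* according to $\lfloor(\iota-t')/E\rfloor$. Delete the stores for which $\iota_s-t'$ is congruent to $0$ or $-1$ modulo $E$. Some offset again costs at most $2\varepsilon\,\mathrm{OPT}$. Each remaining store lies in the same piece as all products that are significant for it. What remains of $A^*$ thus splits into feasible allocations for the pieces, whose optima sum to at least $(1-5\varepsilon)\mathrm{OPT}$.

*Solving the pieces.* The stores of a piece lie on at most $E$ segments. On a vertical segment, $\mu_s$ ranges over an interval whose endpoints have ratio $L^E$. On a horizontal segment, the same is true of $\omega_s$. Each piece therefore has a cover of length at most
$$E(1+E\ln L)=O(1+\ln(mn)).$$
Solve each piece by Lemma 4. The pieces share neither stores nor products, so the union of their solutions is feasible. Trying all $E^2$ pairs of offsets and keeping the best result gives revenue at least $(1-O(\varepsilon))\mathrm{OPT}$ in the required time.

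The algorithm runs Step 2, 3, or 4 according to the term that attains the minimum in $\lambda$. This proves Theorem 3, and Corollary 2 follows. $\square$
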